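# A Quadratic Lower Bound for Finding a Stable Allocation in Polymatroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata and Yokoi (2020) introduced stable allocations in polymatroid intersection as a common generalization of matroid kernels and stable allocations in bipartite networks. Their algorithm finds one with $O(n^3)$ computations of saturation and exchange capacities, where $n$ is the size of the ground set.

In this paper, we prove that every algorithm, deterministic or randomized, needs $\Omega(n^2)$ such computations. The bound holds even if rank evaluation, submodular function minimization, and exact line search are also available at unit cost. In the hard instances, both preference orders and one of the polymatroids are known in advance, the stable allocation is unique, and the ranks are integers of $O(n\log n)$ bits.

We also show that $2n^2+5n$ line searches, each returning a binding constraint, always suffice. Thus the query complexity of the problem is $\Theta(n^2)$ when such line searches are allowed.

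## 1 Introduction

The deferred acceptance algorithm of Gale and Shapley [10] finds a stable matching in time linear in the number of acceptable pairs. Its extensions to bipartite networks [2, 6] and to matroids [8] lose only a logarithmic factor, in time and in rank queries, respectively. Iwata and Yokoi [13] unified these extensions by means of the polymatroids of Edmonds [7]. Their strongly polynomial algorithm makes a cubic number of oracle calls.

The purpose of this paper is to show how far this number can be reduced. We prove that the unified problem requires quadratically many calls, even to oracles much stronger than those of [13].

**Problem Description** Let $E$ be a set of $n$ elements. A pair $(E,f)$ is a *polymatroid* if its *rank function* $f:2^E\to\mathbf R$ is monotone and submodular with $f(\emptyset)=0$. Writing $x(A)=\sum_{e\in A}x(e)$, we set
$$\mathbf P(f)=\{\,x\in\mathbf R^E\mid x\ge\mathbf 0,\ \forall A\subseteq E: x(A)\le f(A)\,\}.$$
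A set $A$ is *$f$-tight* at $x\in\mathbf P(f)$ if $x(A)=f(A)$. Tight sets are closed under union and intersection.

An instance consists of two polymatroids with total orders, $(E,h,\succ_{\rm H})$ and $(E,f,\succ_{\rm F})$. We call $e\in E$ *H-dominated* at $x$ if it is the $\succ_{\rm H}$-worst element of some $h$-tight set. We define *F-dominated* elements in the same way from $f$ and $\succ_{\rm F}$. The definition in [13] can then be stated as follows.

**Definition 1.1.** A vector $x\in\mathbf P(h)\cap\mathbf P(f)$ is a *stable allocation* if every element is H-dominated or F-dominated at $x$. ■

A stable allocation always exists [13]. The algorithm of [13] finds one in $O(n^3\gamma)$ time, where $\gamma$ is the time to compute a *saturation capacity* $\max\{\alpha\mid x+\alpha\chi_u\in\mathbf P(f)\}$ or an *exchange capacity* $\max\{\alpha\mid x+\alpha(\chi_u-\chi_v)\in\mathbf P(f)\}$ in either polymatroid. Here $\chi_u$ is the unit vector of $u$.

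We count oracle calls and leave all other computation free. We allow any *minimization query*, as defined in Section 2. One such query can compute either capacity, evaluate a rank, minimize the rank function plus any known function over any family of sets, or perform a line search. Answers are exact real numbers.

**Our Contribution** Our main result is the following lower bound.

**Theorem 1.2.** For every $n\ge100$, there is a family of instances on $n$ elements with the following properties.

1. All instances have the same $f$, $\succ_{\rm H}$, and $\succ_{\rm F}$. All ranks are integers of $O(n\log n)$ bits. Each instance has a unique stable allocation.
2. Any randomized algorithm that makes at most $n^2/2500$ minimization queries finds the stable allocation of a uniformly random instance with probability at most $1/2+2^{-\Omega(n)}$.

In particular, the bound $O(n^3\gamma)$ cannot be replaced by $o(n^2)\gamma$ plus any amount of other work. The two orders in our instances are cyclic shifts of each other. In contrast, $O(n)$ capacity computations suffice when the orders coincide [13].

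Corollary 5.4 gives versions of the theorem for bounded ranks, coverage functions, choice function oracles, and parallel queries. For minimization queries, the theorem is optimal up to the constant.

**Theorem 1.3.** A stable allocation of any instance can be found deterministically with at most $2n^2+5n$ line searches along directions in $\{0,\pm1\}^E$, where each line search returns a binding constraint.

Theorem 1.3 uses a stronger oracle than the two capacities, and we do not claim that it improves the running time of [13]. Theorem 1.2 applies to both models.

**Related Stable Matching Models** For the network model of Baïou and Balinski [2], Dean and Munshi [6] gave an $O(n\log n)$ time algorithm, where $n$ is the number of edges. A matroid kernel in the sense of Fleiner [8] can be found with $O(n\log n)$ rank queries. Indeed, deferred acceptance makes $O(n)$ proposals and rejections, and each is located by the binary search technique of [5, 18]; see Huang and Kobayashi [12, Section 3] for an implementation of this kind. Theorem 1.2 therefore separates the polymatroid model from both of the models that it unifies.

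For stable marriage, Ng and Hirschberg [17] and Gonczarowski, Nisan, Ostrovsky, and Rosenbaum [11] proved lower bounds quadratic in the number of agents. These bounds are linear in $|E|$, and they come from hiding the preferences. Ours is quadratic in $|E|$ with public preferences.

In the more general model of Alkan and Gale [1], algorithms access the agents through choice function oracles; see Karzanov [14] for recent work. Corollary 5.4 (c) applies to this form of access.

**Related Polymatroid Lower Bounds** The closest earlier work is that of Chakrabarty, Graur, Jiang, and Sidford [4]. They showed that submodular function minimization needs $\Omega(n\log n)$ evaluations deterministically, and $\Omega(n/\log n)$ rounds of polynomially many evaluations. Blikstad, Mukhopadhyay, Nanongkai, and Tu [3] proved a deterministic $\Omega(n\log n)$ bound for matroid intersection with an independence oracle. Kerger [15] recently obtained a nearly quadratic deterministic bound for minimizing a general convex function from exact values.

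These results do not cover the oracle of [13], each call of which solves a submodular minimization problem. To our knowledge, no superlinear lower bound for stable allocation was known for this oracle.

We borrow from [4] the use of layers of geometrically decreasing scale, each visible only on sets that agree with the earlier layers. We add two ingredients. First, each hidden term *raises* the rank of a few sets, so a minimization query gains nothing from inspecting many sets at once. Second, the known polymatroid collects the effect of this term, wherever it lies, and uses it to unlock the next layer. The same $\Theta(n)$ hiding places then serve $\Theta(n)$ layers, and they must be searched again for each layer.

The algorithm behind Theorem 1.3 is a variant of that in [13], from which it takes the augmenting paths, cycles, and monotone pointers. It keeps two vectors and integer labels, in the style of Fujishige and Zhang [9]. Line searches can be performed in strongly polynomial time from a rank oracle [16].

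**Organization** Section 2 introduces minimization queries. Section 3 constructs the hard instances, and Section 4 determines their stable allocations. The lower bounds are proved in Section 5 and the matching upper bound in Section 6.

## 2 Minimization Queries

We write $[k]=\{1,\dots,k\}$ and $[k,l]=\{k,\dots,l\}$.

**Definition 2.1.** A *minimization query* to a set function $h$ consists of an arbitrarily long finite list of sets $A_1,A_2,\ldots\subseteq E$ and nondecreasing functions $\psi_1,\psi_2,\ldots:\mathbf R\to\mathbf R$. The answer is the smallest index $i$ that minimizes $\psi_i(h(A_i))$, together with $h(A_i)$. We say that the query *selects* $A_i$. ■

A list of length one evaluates a rank. For $x\in\mathbf P(h)$ and distinct $u,v\in E$, the saturation and exchange capacities are
$$\min_{A\ni u}\,(h(A)-x(A))\qquad\text{and}\qquad \min\Bigl\{x(v),\ \min_{A\ni u,\ A\not\ni v}(h(A)-x(A))\Bigr\},$$
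so each costs one query. By sorting the list by cardinality, one also obtains the maximal tight set, or the minimal tight set containing $u$. These are the saturation and dependence functions of [13].

A *line search* at $x\in\mathbf P(h)$ along a vector $d$ with a positive entry returns
$$\min\{\,(h(A)-x(A))/d(A)\mid A\subseteq E,\ d(A)>0\,\}$$
and a set attaining it. This is again one minimization query.

**Lemma 2.2 (Invisible Increase).** Let $h'\le h$ be set functions. If a query to $h'$ selects a set $A$ with $h'(A)=h(A)$, then the same query to $h$ has the same answer.

*Proof.* Passing from $h'$ to $h$ leaves the objective value of the selected index unchanged and decreases no other objective value. Hence that index is still the first minimizer. □

## 3 Construction

Fix integers $T\ge1$ and $m\ge2T$. The ground set is $E=U\cup V$, where
$$U=\{u_0,u_1,\dots,u_{3m}\},\qquad V=\{v_0,v_1,\dots,v_{2T}\},$$
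so that $n=3m+2T+2$. Put $U_i=\{u_0,\dots,u_i\}$, $V_i=\{v_0,\dots,v_i\}$, and $K_t=\{v_1,\dots,v_{2t}\}$, with $K_0=\emptyset$. The orders are
$$v_0\succ_{\rm H}\dots\succ_{\rm H}v_{2T}\succ_{\rm H}u_0\succ_{\rm H}\dots\succ_{\rm H}u_{3m},$$
$$u_0\succ_{\rm F}\dots\succ_{\rm F}u_{3m}\succ_{\rm F}v_0\succ_{\rm F}\dots\succ_{\rm F}v_{2T}.$$
We use the function $g(k)=4k(2n-k)$ and the constants
$$L=8n,\quad N=8nL,\quad \varepsilon_t=2N^{T-t}\ \ (t\in[T]),\quad \varepsilon_{T+1}=0,\quad W=N\varepsilon_1,\quad M=nW.$$

### 3.1 The Hidden Polymatroid

A *secret* is a sequence of pairs $(j_1,\sigma_1),\dots,(j_T,\sigma_T)$, where $j_1,\dots,j_T\in[m]$ are distinct and $\sigma_t\in\{0,1\}$. Its *key* is
$$Z=\{\,v_{2t-1+\sigma_t}\mid t\in[T]\,\},$$
which contains one element from each pair $\{v_{2t-1},v_{2t}\}$. For $t\in[T]$, define
$$b_t(A)=\begin{cases}2+\sigma_t&\text{if } A\cap K_{t-1}=Z\cap K_{t-1}\text{ and }A\cap U=U_{3j_t-2},\\ 4&\text{if } A\cap K_{t-1}=Z\cap K_{t-1}\text{ and }A\cap U=U_{3j_t-1},\\ 0&\text{otherwise.}\end{cases}$$
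With $E_t=U\cup K_{t-1}$, the $t$-th *layer* is
$$\rho_t(A)=g(|A\cap E_t|)+b_t(A).$$
It depends only on $A\cap E_t$. The next lemma is the standard fact that a strictly concave function of the cardinality absorbs a small perturbation.

**Lemma 3.1.** Each $\rho_t$ is a polymatroid rank function, and $0\le\rho_t(A\cup\{e\})-\rho_t(A)\le L$ for all $A$ and $e$.

*Proof.* Only elements of $E_t$ need to be considered. We have $\rho_t(\emptyset)=0$. For $k\in[0,n-1]$, the difference $g(k+1)-g(k)=4(2n-2k-1)$ lies between $4$ and $8n-4$. Since $0\le b_t\le4$, the stated bounds follow. The second difference of $g$ is $-8$, whereas
$$b_t(A\cup\{e,e'\})-b_t(A\cup\{e\})-b_t(A\cup\{e'\})+b_t(A)\le8.$$
Hence $\rho_t$ is submodular. □

Define nonnegative integer thresholds on $V$ by $\tau(v_0)=0$ and, for $t\in[T]$,
$$\tau(v_{2t-1})=\bigl(|U|-2t+\tfrac32\bigr)\varepsilon_t,\qquad \tau(v_{2t})=(|U|-2t)(2\varepsilon_t-3\varepsilon_{t+1})+\tfrac12\varepsilon_t .$$
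Let $\kappa(A)=|V|$ if $u_0\in A$, and $\kappa(A)=|A\cap V|$ otherwise. The hidden rank function is
$$h(A)=M\kappa(A)+\tau(A\cap V)+\sum_{t=1}^T\varepsilon_t\rho_t(A).\tag{1}$$

### 3.2 The Known Polymatroid

Define levels $\lambda_0>\lambda_1>\dots>\lambda_{2T}=0$ by $\lambda_{2t-2}=3\varepsilon_t$ and $\lambda_{2t-1}=2\varepsilon_t$ for $t\in[T]$. Define nonnegative integers
$$\theta(u_0)=nM,\qquad \theta(u_i)=\sum_{t=1}^T\varepsilon_t\bigl(g(i+t)-g(i+t-1)\bigr)\quad(i\in[3m]).$$
For $u\in U$, let $f_u(A)=W$ if $u\in A$, and $f_u(A)=\max\{W-\lambda_i\mid v_i\in A\}$ otherwise, where the empty maximum is $0$. The known rank function is
$$f(A)=\theta(A\cap U)+\sum_{u\in U}f_u(A).\tag{2}$$
It does not depend on the secret.

For $S\subseteq E$, let $c_S(A)$ be $1$ if $A\cap S\ne\emptyset$ and $0$ otherwise. A *coverage function* is a nonnegative combination of the functions $c_S$. Every coverage function is a polymatroid rank function.

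**Lemma 3.2.** The functions $h$ and $f$ are integer-valued polymatroid rank functions bounded by $N^{T+1}$.

*Proof.* The modular terms and $\kappa=\sum_{v\in V}c_{\{u_0,v\}}$ are coverage functions. So is $f_u$, since $f_u(A)$ is the maximum over $A$ of a nonnegative weight. With Lemma 3.1, this shows that $h$ and $f$ are rank functions. They are integer-valued since every $\varepsilon_t$ is even.

Each of $\tau(V)$, $\theta(U\setminus\{u_0\})$, and $\sum_t\varepsilon_t\rho_t(E)$ is at most $2nL\varepsilon_1\le W$. Hence $h(E),f(E)\le3nM=6n^2N^T\le N^{T+1}$. □

The construction is designed to work as follows. Once the first $t-1$ elements of the key are in place, the term $b_t$ changes the allocation of $(u_{3j_t-2},u_{3j_t-1},u_{3j_t})$ by $\varepsilon_t(2,2,-4)$ or $\varepsilon_t(3,1,-4)$, according to $\sigma_t$. The polymatroid $f$ responds to the sizes of these changes, regardless of their position. As a result, exactly one of $v_{2t-1}$ and $v_{2t}$ exceeds its threshold, and it is the next element of the key.

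**Example 3.3.** Let $T=1$ and $m=2$. Then $\varepsilon_1=2$, $(\lambda_0,\lambda_1,\lambda_2)=(6,4,0)$, and $(\tau(v_1),\tau(v_2))=(13,21)$. The formulas of Section 4 give the following values for the stable allocation $x$.

| $(j_1,\sigma_1)$ | $x-\theta$ on $u_1,\dots,u_6$ | $(x(v_1),x(v_2))$ |
|---|---|---|
| $(1,0)$ | $(4,4,-8,0,0,0)$ | $(14,20)$ |
| $(2,0)$ | $(0,0,0,4,4,-8)$ | $(14,20)$ |
| $(2,1)$ | $(0,0,0,6,2,-8)$ | $(12,22)$ |

The last column depends on $\sigma_1$ but not on $j_1$. ■

## 4 Uniqueness

In this section, we show that the stable allocation is unique and reveals $\sigma_T$. Let $x$ be any stable allocation, and put $\xi(u)=x(u)-\theta(u)$ for $u\in U$.

**Lemma 4.1.** Every element of $U$ is H-dominated, every element of $V$ is F-dominated, and $\xi(u_0)<0$.

*Proof.* For $u\in U\setminus\{u_0\}$, we have $x(u)\le h(\{u\})\le2L\varepsilon_1<W$. Also, $x(u_0)\le M|V|+2L\varepsilon_1<nM=\theta(u_0)$. Thus every nonempty $A\subseteq U$ satisfies $x(A)<\theta(A)+W|A|=f(A)$. Since $U$ precedes $V$ in $\succ_{\rm F}$, no element of $U$ is F-dominated.

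For $v\in V$, we have $x(v)\le f(\{v\})\le|U|W<M$. Thus every nonempty $A\subseteq V$ satisfies $x(A)<M|A|\le h(A)$. Since $V$ precedes $U$ in $\succ_{\rm H}$, no element of $V$ is H-dominated. The claim now follows from stability. □

For $\zeta\in\mathbf R^U$ and $B\subseteq V$, define
$$\varphi_i(\zeta)=\sum_{u\in U}\bigl(\max\{\zeta(u),\lambda_{i-1}\}-\max\{\zeta(u),\lambda_i\}\bigr)\qquad(i\in[2T]),$$
$$\Phi_i(B)=\tau(B)-x(B)+\sum_{t=1}^T\varepsilon_t\rho_t(U_i\cup B)\qquad(i\in[0,3m]).$$
The summand of $u$ in $\varphi_i$ equals $\lambda_{i-1}-\lambda_i$ if $\zeta(u)\le\lambda_i$, equals $0$ if $\zeta(u)\ge\lambda_{i-1}$, and equals $\lambda_{i-1}-\zeta(u)$ in between. In particular, it is $1$-Lipschitz, and it is constant for $\zeta(u)\le0$.

**Lemma 4.2 (Responses of the Two Sides).** We have
$$x(V_i)=\sum_{u\in U}\bigl(W-\max\{\xi(u),\lambda_i\}\bigr)\qquad(i\in[0,2T]),\tag{3}$$
$$x(U_i)=M|V|+\min_{B\subseteq V}\Phi_i(B)\qquad(i\in[0,3m]).\tag{4}$$
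In particular, $x(v_i)=\varphi_i(\xi)$ for $i\in[2T]$.

*Proof.* By Lemma 4.1, each element of $V_i$ lies in an $f$-tight subset of $U\cup V_i$. The union of these sets is a tight set of the form $A\cup V_i$ with $A\subseteq U$. Together with $x\in\mathbf P(f)$, this gives
$$x(V_i)=\min_{A\subseteq U}\bigl(f(A\cup V_i)-x(A)\bigr)=\min_{A\subseteq U}\Bigl(\sum_{u\in A}(W-\xi(u))+\sum_{u\in U\setminus A}(W-\lambda_i)\Bigr),$$
which is (3). The same argument for $h$ gives $x(U_i)=\min_{B\subseteq V}(h(U_i\cup B)-x(B))$. This is (4), because $u_0\in U_i$. □

Define $\xi^*\in\mathbf R^U$ by
$$\bigl(\xi^*(u_{3j_t-2}),\ \xi^*(u_{3j_t-1}),\ \xi^*(u_{3j_t})\bigr)=\varepsilon_t\,(2+\sigma_t,\ 2-\sigma_t,\ -4)\qquad(t\in[T]),$$
with all other entries zero. This is well defined because the $j_t$ are distinct. Since $|(U_i\cup Z)\cap E_t|=i+t$, the definitions of $b_t$ and $\theta$ give
$$\sum_{t=1}^T\varepsilon_t\bigl(\rho_t(U_i\cup Z)-\rho_t(U_{i-1}\cup Z)\bigr)=\theta(u_i)+\xi^*(u_i)\qquad(i\in[3m]).\tag{5}$$

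**Lemma 4.3 (Decoding).** Let $t\in[T]$ and $i\in\{2t-1,2t\}$. Then $\varphi_i(\xi^*)-\tau(v_i)$ equals $\varepsilon_t/2$ if $v_i\in Z$, and $-\varepsilon_t/2$ otherwise.

*Proof.* The relevant levels are $\lambda_{2t-2}=3\varepsilon_t$, $\lambda_{2t-1}=2\varepsilon_t$, and $\lambda_{2t}=3\varepsilon_{t+1}$. The $2(t-1)$ positive entries of $\xi^*$ from earlier layers exceed $3\varepsilon_t$. They contribute to neither $\varphi_{2t-1}$ nor $\varphi_{2t}$.

The entry $(2+\sigma_t)\varepsilon_t$ contributes $(1-\sigma_t)\varepsilon_t$ and $0$ to these two sums, respectively. The entry $(2-\sigma_t)\varepsilon_t$ contributes $\varepsilon_t$ and $\sigma_t\varepsilon_t$. Each of the remaining $|U|-2t$ entries is at most $3\varepsilon_{t+1}$, and contributes $\varepsilon_t$ and $2\varepsilon_t-3\varepsilon_{t+1}$. Summing up, we obtain
$$\varphi_{2t-1}(\xi^*)=\tau(v_{2t-1})+(\tfrac12-\sigma_t)\varepsilon_t,\qquad \varphi_{2t}(\xi^*)=\tau(v_{2t})+(\sigma_t-\tfrac12)\varepsilon_t.\qquad\square$$

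**Theorem 4.4.** For every secret, the instance has exactly one stable allocation $x$, and
$$x(v_{2T})=\tau(v_{2T})+2\sigma_T-1.$$

*Proof.* A stable allocation $x$ exists by [13], or by Theorem 1.3. We prove the following statement by induction on $t\in[0,T]$.

**(K$_t$)** For every $i\in[0,3m]$, every minimizer $B$ of $\Phi_i$ satisfies $B\cap K_t=Z\cap K_t$.

The case $t=0$ is trivial. Let $t\in[T]$, assume (K$_{t-1}$), and put
$$\eta=L\sum_{r=t+1}^T\varepsilon_r\le2L\varepsilon_{t+1}\le\frac{\varepsilon_t}{4n}.$$

We first estimate $\xi$. Fix $i\in[3m]$, and let $B_i$ and $B_{i-1}$ minimize $\Phi_i$ and $\Phi_{i-1}$, respectively. By (4), we have $x(u_i)=\Phi_i(B_i)-\Phi_{i-1}(B_{i-1})$. Hence
$$\Phi_i(B_i)-\Phi_{i-1}(B_i)\ \le\ x(u_i)\ \le\ \Phi_i(B_{i-1})-\Phi_{i-1}(B_{i-1}).$$
Both bounds have the form $\sum_r\varepsilon_r(\rho_r(U_i\cup B)-\rho_r(U_{i-1}\cup B))$ with $B\cap K_{t-1}=Z\cap K_{t-1}$. The terms with $r\le t$ coincide with those of (5). By Lemma 3.1, each term with $r>t$ differs from that of (5) by at most $L\varepsilon_r$. Therefore
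$$|\xi(u_i)-\xi^*(u_i)|\le\eta\qquad(i\in[3m]).\tag{6}$$
Since $\xi(u_0)<0=\xi^*(u_0)$, the element $u_0$ contributes equally to $\varphi_l(\xi)$ and $\varphi_l(\xi^*)$. Lemma 4.2 and (6) then give
$$|x(v_l)-\varphi_l(\xi^*)|\le3m\eta\qquad(l\in[2T]).\tag{7}$$

Now take $l\in\{2t-1,2t\}$, $i\in[0,3m]$, and $B\subseteq V\setminus\{v_l\}$. Only the layers $r>t$ depend on $v_l$. Thus $\Phi_i(B\cup\{v_l\})-\Phi_i(B)$ differs from $\tau(v_l)-x(v_l)$ by at most $\eta$. By (7), it differs from $\tau(v_l)-\varphi_l(\xi^*)$ by at most $(3m+1)\eta\le\varepsilon_t/4$. By Lemma 4.3, it is negative if $v_l\in Z$ and positive otherwise. This proves (K$_t$).

In the last step $t=T$, we have $\eta=0$. Hence (6) determines $x$ on $U\setminus\{u_0\}$. Then (3) and $\xi(u_0)<0$ determine $x$ on $V$, and (4) with $i=0$ determines $x(u_0)$. The value of $x(v_{2T})$ follows from (7), Lemma 4.3, and $\varepsilon_T=2$. □

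## 5 Complexity

We now choose the secret uniformly at random and bound the probability of finding $\sigma_T$. Since $f$ is known, only queries to $h$ matter.

We say that a set $A$ *hits* layer $t$ if $b_t(A)>0$. A set hits at most one layer, because the $j_t$ are distinct. For $k\in[0,T]$, put
$$h^k=h-\sum_{t>k}\varepsilon_tb_t .$$
This function depends only on the first $k$ pairs of the secret. We have $h^0\le h^1\le\dots\le h^T=h$, and $h^k(A)=h(A)$ unless $A$ hits a layer $t>k$.

We answer the queries of a deterministic algorithm by the following procedure. It keeps a counter $k$ from one query to the next.

**Procedure** Answer

1. Apply the query to $h^k$, and let $A$ be the selected set. We call this step a *probe* of $A$.
2. If $A$ hits a layer $t>k$, call the probe *successful*, set $k\leftarrow t$, and return to Step 1.
3. Otherwise, give the algorithm the answer obtained in Step 1.

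**Observation 5.1.** By Lemma 2.2, the procedure gives the true answers for $h$. At most $T$ probes are successful, so $q$ queries cause at most $q+T$ probes.

**Lemma 5.2 (Slow Progress).** Condition on the first $k_0$ pairs of the secret, fix a deterministic algorithm, and start the counter at $k_0$. For $D\in[T-k_0]$, the probability that the counter takes the value $k_0+D$ within $Q$ probes is at most
$$(3/4)^D(1+8/m)^Q.$$

*Proof.* The *record* of a run is the list $(p_1,t_1),(p_2,t_2),\dots$, where the $i$-th successful probe is the $p_i$-th probe overall and hits layer $t_i$. Fix numbers
$$1\le p_1<\dots<p_r\le Q,\qquad k_0=t_0<t_1<\dots<t_r=k_0+D.$$
We bound the probability that the record begins with $(p_1,t_1),\dots,(p_r,t_r)$.

Suppose that it does. Up to and including the $p_i$-th probe, the procedure uses only the functions $h^{t_0},\dots,h^{t_{i-1}}$, and it switches between them at the fixed times $p_1,\dots,p_{i-1}$. Hence the set examined by that probe is a function $A^{(i)}$ of the first $t_{i-1}$ pairs of the secret. Put $A^{(i)}=\emptyset$ for values of these pairs that never lead to such a record.

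Let $X_i$ be the event that $A^{(i)}$ hits layer $t_i$. This event depends only on the first $t_i$ pairs. Given the first $t_{i-1}$ pairs, it requires prescribed values of $j_{t_i}$ and of all the bits $\sigma_t$ with $t_{i-1}<t<t_i$. Its conditional probability is therefore at most
$$\frac{2^{-(t_i-t_{i-1}-1)}}{m-t_{i-1}}\le\frac4m\,2^{-(t_i-t_{i-1})},$$
where we used $m\ge2T$. Multiplying these bounds gives $\Pr[X_1\cap\dots\cap X_r]\le2^{-D}(4/m)^r$. This also bounds the probability of the fixed beginning of the record.

There are $\binom Qr$ choices of the $p_i$ and $\binom{D-1}{r-1}$ choices of the $t_i$. The binomial theorem gives $\binom{D-1}{r-1}\le\binom Dr\le2^r(3/2)^D$. Thus the probability in question is at most
$$\sum_r\binom Qr2^r(3/2)^D\,2^{-D}(4/m)^r\le(3/4)^D(1+8/m)^Q.\qquad\square$$

**Theorem 5.3.** On a uniformly random secret, a randomized algorithm with at most $mT/64$ minimization queries outputs the stable allocation with probability at most $1/2+\exp(4-T/7)$.

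*Proof.* By averaging over its random choices, we may assume that the algorithm is deterministic. Start the counter at $0$. By Observation 5.1 and Lemma 5.2, the counter reaches $T$ with probability at most
$$(3/4)^T\exp\Bigl(\frac8m\Bigl(\frac{mT}{64}+T\Bigr)\Bigr)\le(3/4)^T\exp\Bigl(\frac T8+4\Bigr)\le\exp\Bigl(4-\frac T7\Bigr).$$

Pair the secrets that differ only in $\sigma_T$. This bit affects neither the functions $h^k$ with $k<T$ nor which sets hit which layers. Hence, if the counter stays below $T$ on one secret of a pair, the two runs are identical. By Theorem 4.4, their common output is correct for at most one of the two secrets. □

*Proof of Theorem 1.2.* Take $T=\lfloor(n-2)/8\rfloor$ and $m=2T$. To obtain exactly $n$ elements, add at most seven elements that affect neither rank function, placing them just after $u_{3m}$ in both orders. These elements receive zero and are always dominated. Deleting them from a set changes neither its ranks nor its tightness, so they affect neither stability nor the queries.

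Property 1 follows from Lemma 3.2 and Theorem 4.4. Property 2 follows from Theorem 5.3, since $mT/64\ge(n-9)^2/2048\ge n^2/2500$ for $n\ge100$. □

We next record four variants. The *choice* of $(E,h,\succ_{\rm H})$ from a vector $z\ge\mathbf 0$ is the lexicographically largest $y\in\mathbf P(h)$ with $y\le z$, where coordinates are read from best to worst.

**Corollary 5.4.** Let $n$ be sufficiently large. The following statements hold for algorithms that find a stable allocation with probability at least $2/3$ on every instance of the class considered.

**(a)** If all ranks are integers at most $\Gamma$, where $\Gamma\ge n^{130}$, then $\Omega(n\min\{n,\log\Gamma/\log n\})$ minimization queries are necessary.

**(b)** If $h$ and $f$ are coverage functions with integer values of $O(n^2)$ bits, given by oracles, then $\Omega(n^2)$ minimization queries are necessary.

**(c)** If $h$ is accessed only through its choices, then $\Omega(n)$ choices are necessary, although each returns a whole vector.

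**(d)** If at most $p$ minimization queries are made in each parallel round, then $\Omega(n/\log(pn))$ rounds are necessary.

*Proof.* We pad the ground set as above whenever needed.

**(a):** Take $T=\min\{\lfloor(n-2)/8\rfloor,\lfloor\log\Gamma/(3\log n)\rfloor-1\}$ and $m=\lfloor(n-2T-2)/3\rfloor$. Then $m\ge2T$, $m=\Omega(n)$, and $T\ge42$. The ranks are at most $N^{T+1}\le n^{3(T+1)}\le\Gamma$. Since $\exp(4-T/7)<1/6$, Theorem 5.3 gives the claim.

**(b):** Replace $g$ and $L$ by $g(k)=8(2^n-2^{n-k})$ and $L=2^{n+3}$. Then
$$g(|A\cap E_t|)=8\sum_{S\subseteq E}c_{S\cap E_t}(A),$$
in which $c_S$ has coefficient at least $8$ for every $S\subseteq E_t$. For nonempty $X\subseteq E_t$, inclusion–exclusion expresses the indicator of $A\cap E_t=X$ as
$$-\sum_{Y\subseteq X}(-1)^{|Y|}c_{(E_t\setminus X)\cup Y}(A).$$
The function $b_t$ combines two such indicators with weights at most $4$, so it changes each coefficient by at most $8$. Hence $\rho_t$ is a coverage function, and so are $h$ and $f$.

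Adding an element increases $\rho_t$ by at most $2^{n+2}+4\le L$, so Lemma 3.1 still holds. The subsequent proofs use only that lemma, the monotonicity and integrality of $g$ on $[0,n]$, and $L\ge8n$. Thus Theorem 5.3 remains valid, with ranks at most $N^{T+1}=2^{O(n^2)}$.

**(c):** A choice is computed greedily with $n$ saturation capacities, so the claim follows from Theorem 1.2.

**(d):** Take $T$ and $m$ as in Theorem 1.2. Let $D$ be a positive integer, and fix a deterministic algorithm with fewer than $T/D$ rounds. Consider the *ideal run*, in which round $i$ is answered using $h^{iD}$. Its output does not depend on $\sigma_T$, so it is correct with probability at most $1/2$.

A query in round $i$ of this run depends only on the first $(i-1)D$ pairs. Apply Answer to this query alone, starting the counter at $(i-1)D$. It makes at most $T+1$ probes. By Lemma 5.2, the counter exceeds $iD$ with probability at most
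$$\sum_{D'>D}(3/4)^{D'}(1+8/m)^{T+1}\le3\exp(8)(3/4)^D.$$
Otherwise it stops at some $k\le iD$, and the functions $h^k\le h^{iD}\le h$ agree on the selected set. By Lemma 2.2, the ideal answer is then the true one.

Thus the true and ideal runs differ with probability at most $3\exp(8)\,pT(3/4)^D$. This is less than $1/6$ for some $D=O(\log(pn))$. □

## 6 Optimality

In this section, we prove Theorem 1.3 for an arbitrary instance. Let $\pi_{\rm H},\pi_{\rm F}:E\to[n]$ be the bijections that number the elements from worst to best in the two orders.

The algorithm keeps a proposed vector $y$, an accepted vector $x$, and labels $\ell_{\rm H},\ell_{\rm F}:E\to[0,n]$. We write
$$H_k=\{e\mid\ell_{\rm H}(e)\ge k\},\qquad F_k=\{e\mid\ell_{\rm F}(e)\ge k\},\qquad R=\{e\mid\ell_{\rm F}(e)=\pi_{\rm F}(e)\}.$$
It maintains the following invariants.

**(P)** $x\in\mathbf P(f)$, $y\in\mathbf P(h)$, and $x\le y$.

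**(T)** For every $k\ge1$, the set $F_k$ is $f$-tight at $x$, and $H_k$ is $h$-tight at $y$.

**(L)** $\ell_{\rm F}\le\pi_{\rm F}$ and $\ell_{\rm H}\le\pi_{\rm H}$. Moreover, $\ell_{\rm H}(e)=\pi_{\rm H}(e)$ for every $e\notin R$.

**Lemma 6.1.** If the invariants hold and $x=y$, then $x$ is a stable allocation.

*Proof.* By (L), an element $e\in R$ is the $\succ_{\rm F}$-worst element of $F_{\pi_{\rm F}(e)}$, and an element $e\notin R$ is the $\succ_{\rm H}$-worst element of $H_{\pi_{\rm H}(e)}$. These sets are tight by (T). □

Let $\bot$ be a symbol outside $E$, and put $\pi_{\rm H}^{-1}(0)=\pi_{\rm F}^{-1}(0)=\bot$ and $\chi_\bot=\mathbf 0$. We define pointers by
$$\mathrm{next}(e)=\begin{cases}\pi_{\rm F}^{-1}(\ell_{\rm F}(e))&\text{if }e\in E\setminus R,\\ \pi_{\rm H}^{-1}(\ell_{\rm H}(e))&\text{if }e\in R.\end{cases}$$
Labels are changed by two procedures. The procedure Raise$(e,A)$ adds one to $\ell_{\rm F}$ on all elements of $A$ that have the same F-label as $e$. The procedure Lower$(e,A)$ subtracts one from $\ell_{\rm H}$ on all elements outside $A$ that have the same H-label as $e$.

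**Lemma 6.2 (Relabeling).** Each of the following calls preserves the invariants and changes a label of $e$.

**(a)** Raise$(e,A)$, where $A$ is $f$-tight at $x$, $e\in A\setminus R$, and $\mathrm{next}(e)\notin A\cap R$.

**(b)** Lower$(e,A)$, where $A$ is $h$-tight at $y$, $e\in R\setminus A$, and $\mathrm{next}(e)\in A\cup R$.

*Proof.* **(a):** Let $k=\ell_{\rm F}(e)$. The only level set that changes is $F_{k+1}$, which becomes $F_{k+1}\cup(A\cap F_k)$. This set is tight; for $k=0$, note that $A\cap F_0=A$. A raised element $a$ with $\pi_{\rm F}(a)=k$ would equal $\mathrm{next}(e)$ and lie in $A\cap R$. Hence every raised element satisfies $\pi_{\rm F}(a)>k$. Thus $\ell_{\rm F}\le\pi_{\rm F}$ is preserved, and no element leaves $R$.

**(b):** Let $k=\ell_{\rm H}(e)$, which is positive since $\mathrm{next}(e)\ne\bot$. Only $H_k$ changes, and it becomes the tight set $H_{k+1}\cup(A\cap H_k)$. By (L), a lowered element outside $R$ would equal $\mathrm{next}(e)$, and it would lie outside $A\cup R$. Hence only elements of $R$ are lowered, and (L) is preserved. □

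**Algorithm 1** Find a stable allocation by line searches

1. Set $x\leftarrow\mathbf 0$, $\ell_{\rm F}\leftarrow0$, and $\ell_{\rm H}\leftarrow\pi_{\rm H}$. Let $y$ be the greedy vector of $\mathbf P(h)$ for $\succ_{\rm H}$.
2. If $x=y$, return $x$.
3. If some $e\in E\setminus R$ has $\mathrm{next}(e)\in E\setminus R$, call Raise$(e,F_{\ell_{\rm F}(e)})$ and go to Step 2.
4. If some $e\in R$ has $\mathrm{next}(e)\in R$, call Lower$(e,\emptyset)$ and go to Step 2.
5. Take $e_0$ with $x(e_0)<y(e_0)$, and follow the pointers from $e_0$. If they reach $\bot$, let $C\subseteq E$ be the set of elements visited. Otherwise, let $C$ be the cycle that they reach. Set
$$d_{\rm F}=\sum_{e\in C\setminus R}(\chi_e-\chi_{\mathrm{next}(e)}),\qquad d_{\rm H}=\sum_{e\in C\cap R}(\chi_{\mathrm{next}(e)}-\chi_e).$$
6. Update $x\leftarrow x+\alpha d_{\rm F}$ and $y\leftarrow y+\alpha d_{\rm H}$ with the largest $\alpha\ge0$ that preserves (P).
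7. Use a constraint that determines $\alpha$ to relabel as in the proof of Lemma 6.3, and go to Step 2.

The greedy vector is obtained from $n$ saturation capacities, and every initial segment of $\succ_{\rm H}$ is tight at it [7]. Hence the invariants hold after Step 1.

**Lemma 6.3.** Each iteration preserves the invariants and uses at most two line searches, along directions in $\{0,\pm1\}^E$. It adds no element to $S=\{e\mid x(e)<y(e)\}$, and it either removes an element from $S$ or changes a label.

*Proof.* For Steps 3 and 4, the claim follows from Lemma 6.2. Suppose that Step 5 is reached. Then every pointer other than $\bot$ leads from $R$ to $E\setminus R$ or from $E\setminus R$ to $R$. Since $\mathrm{next}$ is injective on $C$, the vectors $d_{\rm F}$ and $d_{\rm H}$ lie in $\{0,\pm1\}^E$. They are not both zero, so $\alpha$ is finite.

The difference $d_{\rm H}-d_{\rm F}$ equals $-\chi_{e_0}$ for a path and $\mathbf 0$ for a cycle. Hence $S$ gains no element.

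If $e\in C\setminus R$, then either $\ell_{\rm F}(e)=0$ and $\mathrm{next}(e)=\bot$, or $\mathrm{next}(e)$ lies in $R$ and has the same F-label as $e$. Thus $d_{\rm F}(F_k)=0$ for all $k\ge1$. In the same way, (L) gives $d_{\rm H}(H_k)=0$ for all $k\ge1$. Hence Step 6 preserves (T).

Condition (P) consists of the rank constraints, $x\ge\mathbf 0$, and $x\le y$. Thus $\alpha$ and a constraint determining it are found with at most one line search in each polymatroid. After the update, one of the following cases holds.

1. The constraint is $x(e_0)\le y(e_0)$. Then $e_0$ has left $S$, and no relabeling is needed.
2. We know an $f$-tight set $A$ with $d_{\rm F}(A)>0$. Then some $e\in C\setminus R$ satisfies $e\in A$ and $\mathrm{next}(e)\notin A$. Call Raise$(e,A)$.
3. Some $v$ satisfies $x(v)=0$ and $d_{\rm F}(v)<0$. Then $v=\mathrm{next}(e)$ for some $e\in C\setminus R$ with $k=\ell_{\rm F}(e)\ge1$. The set $A=F_k\setminus\{v\}$ contains $e$. It is tight, since $x(A)=x(F_k)=f(F_k)\ge f(A)$. Call Raise$(e,A)$.
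4. We know an $h$-tight set $A$ with $d_{\rm H}(A)>0$. Then some $e\in C\cap R$ satisfies $e\notin A$ and $\mathrm{next}(e)\in A$. Call Lower$(e,A)$.

In the last three cases, Lemma 6.2 applies. □

*Proof of Theorem 1.3.* The F-labels only increase and the H-labels only decrease. By (L), they change at most $n(n+1)$ times in total. The set $S$ loses an element at most $n$ times. By Lemma 6.3, the algorithm stops after at most $n^2+2n$ iterations, and its output is stable by Lemma 6.1. Including the $n$ saturation capacities of Step 1, which are line searches along unit vectors, it performs at most $2n^2+5n$ line searches. □

Theorems 1.2 and 1.3 together give the following.

**Corollary 6.4.** The number of minimization queries needed to find a stable allocation in polymatroid intersection on $n$ elements is $\Theta(n^2)$, both for deterministic algorithms and for randomized algorithms with success probability at least $2/3$.
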